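\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sd}{\mathbf}
\newcommand{\En}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Proof of Order Optimality for Cache-aided Linear Function Retrieval from Blind and Adversarial Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ users, each with a cache of $M$ files, who securely and privately retrieve linear combinations of $N\geq2$ independent uniform files from distributed servers. Any $I$ servers must learn nothing about the files, and any $J$ servers must suffice for decoding although $A\leq I$ of them may lie, where $L=J-I-2A\geq1$. Yan, Zhou and Tang gave a scheme whose storage size and communication load are within factors $2(1+2A/L)$ and $12(1+2A/L)$ of the optimum whenever $K\leq N$ or $M\geq2$. We give a short, self-contained proof of their theorem, with the slightly smaller factors $2(1+A/L)$ and $12(1+A/L)$ in the same range. The main simplification is to choose the number of users in the converse from the load of the scheme. One quadratic identity then replaces the auxiliary convex function, the partition of the memory axis and the four cases of the original gap analysis.
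\end{abstract}

\section{Introduction}

In coded caching, due to Maddah-Ali and Niesen (MAN) \cite{MAN}, caches are filled before the demands are known, in such a way that one later transmission serves several users. Placement Delivery Arrays (PDAs) \cite{PDA} describe a large class of such schemes, and the demands may be linear combinations of files \cite{LFR}. Cached keys can hide the files from a wiretapper \cite{STC} or hide the demands from colluding users \cite{YTpriv}. Adding the two kinds of keys does both \cite{YTkey}, also when the library is coded across several servers \cite{YTrobust}.

Yan, Zhou and Tang \cite{YZT} further required that small sets of servers be blind to the library, and allowed some servers to lie. They named the problem Robust, Secure and Private Scalar Linear Function Retrieval from Blind and Adversarial Servers (RSP-LFR-BA). Their main theorem \cite[Theorem 3]{YZT} gives an achievable region and bounds its multiplicative gap from the optimum, unless there are more users than files and each cache holds less than two files.

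Gap results in caching are usually proved piece by piece. The analysis in \cite{MAN} distinguishes three memory regimes. For a single server, much sharper constants are known: $2.315$ \cite{WSW}, which involves a numerical maximization, and $2.00884$ \cite{YMA}. With security and privacy, \cite[Theorem 3]{YTkey} gives single-server constants of at most $8$ in six parameter ranges. The only proof we know for blind and adversarial servers is that of \cite{YZT}. It derives cut-set bounds from several deliveries, compares them interval by interval with an auxiliary convex function, imports an estimate from \cite{YTkey}, and ends with four cases.

This paper proves the whole theorem by a shorter route, summarized in Table~\ref{tab}.
\begin{enumerate}
\item If the scheme has load $r/L>0$, we apply the converse to $\lceil r/6\rceil$ users. This number never exceeds the number of users or files, and it works throughout the range of the theorem. The gap then follows from one identity. This is our main contribution.
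\item The converse uses a single delivery and the chain rule. It also discards the adversarial servers, which replaces $2A$ by $A$ in both gaps.
\item Server security and signal security both follow from the uniformity of one tuple.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{The Two Proofs}\label{tab}
\small
\begin{tabular}{|l|l|l|}
\hline
Step & In \cite{YZT} & Here\\\hline
Two security conditions & two information chains & one uniform tuple\\\hline
Converse for $u$ users & $\lfloor N/u\rfloor$ deliveries & one delivery\\\hline
Estimate of the achieved load & quoted from \cite{YTkey} & one line, \eqref{eq:r}\\\hline
Choice of $u$ & convex minorant, interval partition & $u=\lceil r/6\rceil$\\\hline
Gap for the load & four cases & one identity, \eqref{eq:gap}\\\hline
\end{tabular}
\end{table}

The scheme itself is that of \cite{YZT}. It combines key superposition \cite{YTkey} with polynomial secret sharing \cite{Shamir} in its ramp and error-correcting forms \cite{BM,MS}. The single-server form of our load bound is due to Wang, Saeedi Bidokhti and Wigger \cite[Theorem 1]{WSW}, who average over demands and apply Han's inequality. We use instead the chain-rule step familiar from proofs of that inequality. Discounting blind and corrupted servers is standard in converses for secret sharing; see \cite{BJ}. It is also standard to prove secrecy by rebuilding an observer's view from uniform variables, as is done for caching in \cite{FLK}. Everything we need is proved below from elementary facts about entropy and polynomials.

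Section~\ref{sec:model} states the model, and Section~\ref{sec:pda} recalls PDAs with an example. Section~\ref{sec:main} states the results, which are proved in Sections~\ref{sec:scheme}--\ref{sec:gap}. Section~\ref{sec:end} concludes.

\paragraph*{Notations}
We write $[m:n]=\{m,\ldots,n\}$, $[n]=[1:n]$ and $X_{\cS}=(X_i)_{i\in\cS}$. For a vector $\sd b\in\mathbb F_q^N$, we put $X_{\sd b}=\sum_n b_nX_n$ and $X_{\sd b,j}=\sum_n b_nX_{n,j}$. Entropy $\En$ and mutual information $\MI$ are taken to base $q$.

\section{System Model}\label{sec:model}

We use the model of \cite{YZT}. Fix positive integers $N,K,H,A,I,J$ with $N\geq2$, $A\leq I\leq J\leq H$ and
\[
L:=J-I-2A\geq1.
\]
There are $H$ servers, $K$ users and a library $W=(W_1,\ldots,W_N)$ of files, each uniform on $\mathbb F_q^B$. A trusted client has randomness $U$. User $k$ has randomness $P_k$ and a demand $\sd d_k\in\mathbb F_q^N$, and wants $W_{\sd d_k}$. The files, the demands, $U$ and $P_1,\ldots,P_K$ are mutually independent, and every demand has positive probability.

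\paragraph*{Placement Phase}
Server $h$ stores a function $Z_h$ of $(W,U)$, of at most $TB$ symbols. User $k$ caches a function $C_k$ of $(W,U,P_k)$, of at most $MB$ symbols.

\paragraph*{Delivery Phase}
User $k$ sends server $h$ a query $Q_{k,h}$, which is a function of $(\sd d_k,P_k)$. Let $Q$ denote all the queries. The honest signal $X_h$ of server $h$ is a function of $(Z_h,Q_{[K],h})$, of at most $RB$ symbols. The servers in a set $\cA$, with $|\cA|\leq A$, may report arbitrary contents $\widetilde Z_\cA$ and signals $\widetilde X_\cA$ based on what they know, that is, subject to
\begin{equation}\label{eq:adv}
\MI(W,Z_{[H]};\widetilde Z_\cA\mid Z_\cA)=0,\qquad
\MI(W,Z_{[H]},Q,\sd d_{[K]};\widetilde X_\cA\mid Z_\cA,Q_{[K],\cA})=0.
\end{equation}

An RSP-LFR-BA scheme satisfies the following for every such adversary, all $\cI,\cJ\subseteq[H]$ with $|\cI|=I$ and $|\cJ|=J$, and all $\cS\subseteq[K]$:
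\begin{subequations}
\begin{align}
&\text{Server Security:}&&\MI(W;Z_\cI)=0,\label{c:server}\\
&\text{Robust Recovery:}&&\En(W\mid Z_{\cJ\setminus\cA},\widetilde Z_{\cJ\cap\cA})=0,\label{c:rec}\\
&\text{Robust Decoding:}&&\En(W_{\sd d_k}\mid X_{\cJ\setminus\cA},\widetilde X_{\cJ\cap\cA},\sd d_k,C_k)=0,\quad k\in[K],\label{c:dec}\\
&\text{Signal Security:}&&\MI(W;X_{[H]\setminus\cA},\widetilde X_\cA)=0,\label{c:signal}\\
&\text{Demand Privacy:}&&\MI(\sd d_{[K]\setminus\cS};C_\cS,\sd d_\cS,Q,Z_{[H]}\mid W)=0.\label{c:priv}
\end{align}
\end{subequations}

\begin{definition}\label{def:ach}
A triple $(M,T,R)$ with $M\in[1,N]$ is \emph{achievable} if, for each $\epsilon>0$ and some file length $B$, there is an RSP-LFR-BA scheme whose memory size, storage size and load are below $M+\epsilon$, $T+\epsilon$ and $R+\epsilon$. The infima of $T$ and of $R$ over the achievable triples with memory size $M$ are $T^*(M)$ and $R^*(M)$.
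\end{definition}

The \emph{subpacketization} of a scheme is the number of packets into which it cuts each file.

\section{PDAs and A Small Example}\label{sec:pda}

\subsection{Placement Delivery Arrays}

\begin{definition}[\cite{PDA}]\label{def:pda}
A $(K,F,Z,S)$ PDA is an $F\times K$ array $[a_{j,k}]$ over $[S]\cup\{*\}$ such that each column has $Z$ stars, each $s\in[S]$ occurs, and
\[
a_{j,k}=a_{j',k'}\neq *,\quad (j,k)\neq(j',k')\quad\Longrightarrow\quad a_{j,k'}=a_{j',k}=*.
\]
\end{definition}

\subsection{A Two-User Example}

Take $(N,K,H,A,I,J)=(2,2,5,1,1,4)$, so that $L=1$, and the PDA $\left[\begin{smallmatrix}*&1\\1&*\end{smallmatrix}\right]$. Each half-file $W_{n,j}$ is the constant term of a line $\widehat W_{n,j}(x)$ with random slope, and $V(x)$ is a uniformly random line. Each server stores the values of these five lines at its own nonzero point. User $k$ picks a random vector $\sd p_k$ and sends $\sd q_k=\sd d_k+\sd p_k$. The servers return the queries and their values of
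\[
Y(x)=V(x)+\widehat W_{\sd q_1,2}(x)+\widehat W_{\sd q_2,1}(x).
\]
Four values determine this line even if one is wrong. User $1$ has cached $W_{1,1}$, $W_{2,1}$ and $V(0)+W_{\sd p_1,2}$, so it obtains its missing half $W_{\sd d_1,2}$ from $Y(0)$. User $2$ is symmetric. This achieves $(M,T,R)=(\frac32,\frac52,\frac12)$.

\section{Main Results}\label{sec:main}

All statements assume the model and parameter restrictions of Section~\ref{sec:model}.

\subsection{Schemes from PDAs}

\begin{theorem}[{\cite[Theorem 1]{YZT}}]\label{thm:pda}
Every $(K,F,Z,S)$ PDA yields an RSP-LFR-BA scheme with subpacketization $LF$ that achieves
\[
(M,T,R)=\Big(1+\frac ZF(N-1),\ \frac1L\Big(N+\frac SF\Big),\ \frac{S}{LF}\Big).
\]
\end{theorem}

The proof is in Section~\ref{sec:scheme}.

\subsection{Lower Bounds for All Schemes}

\begin{theorem}\label{thm:low}
For all $M\in[1,N]$ and $u\in[\min\{N,K\}]$,
\[
T^*(M)\geq\frac{N}{L+A},\qquad R^*(M)\geq\frac{u}{L+A}\Big(1-\frac{uM}{N}\Big).
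\]
\end{theorem}

The proof is in Section~\ref{sec:low}. These bounds imply those of \cite[Theorem 2]{YZT}, which have $L+2A$ in place of $L+A$ and $N-u+1-uM$ in place of $N-uM$.

\subsection{Optimality of the MAN-PDA Based Schemes}

Let $r(M)$ be the piecewise linear function on $[1,N]$ with corner points
\[
(M_t,r_t)=\Big(1+\frac{t(N-1)}{K},\ \frac{K-t}{t+1}\Big),\qquad t\in[0:K],
\]
and put $T(M)=(N+r(M))/L$ and $R(M)=r(M)/L$.

\begin{theorem}\label{thm:main}
Every triple with $M\in[1,N]$, $T\geq T(M)$ and $R\geq R(M)$ is achievable. The point $(M_t,T(M_t),R(M_t))$ is achievable with subpacketization $L\binom Kt$. If $K\leq N$ or $M\geq2$, then
\[
T(M)\leq2\Big(1+\frac AL\Big)T^*(M),\qquad R(M)\leq12\Big(1+\frac AL\Big)R^*(M).
\]
\end{theorem}

The proof is in Section~\ref{sec:gap}. Weakening $A/L$ to $2A/L$ gives \cite[Theorem 3]{YZT}.

\section{The PDA Based Scheme}\label{sec:scheme}

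We prove Theorem~\ref{thm:pda} for a given $(K,F,Z,S)$ PDA $[a_{j,k}]$.

\subsection{Construction}

Let $B=LFb$ with $q^b>H$, and regard a packet of $b$ symbols as an element of $\mathbb F_{q^b}$. All polynomials below have coefficients in this field. Fix distinct nonzero points $\alpha_1,\ldots,\alpha_H\in\mathbb F_{q^b}$.

Cut each file $W_n$ into $LF$ packets, and read them as the coefficients of polynomials $W_{n,1},\ldots,W_{n,F}$ of degree less than $L$. The randomness $U$ consists of independent uniform polynomials $\Delta_{n,j}$ of degree less than $I$, for $n\in[N]$ and $j\in[F]$, and $V_s$ of degree less than $L+I$, for $s\in[S]$. Put
\[
\widehat W_{n,j}=W_{n,j}+x^L\Delta_{n,j}.
\]

\paragraph*{Server Storage}
Server $h$ stores all the values $\widehat W_{n,j}(\alpha_h)$ and $V_s(\alpha_h)$.

\paragraph*{Placement Phase}
User $k$ draws $P_k=\sd p_k$ uniformly from $\mathbb F_q^N$ and caches it. For each row $j$, it caches $W_{1,j},\ldots,W_{N,j}$ if $a_{j,k}=*$, and the key $(V_s+W_{\sd p_k,j})\bmod x^L$ if $a_{j,k}=s\in[S]$.

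\paragraph*{Delivery Phase}
User $k$ sends $\sd q_k=\sd d_k+\sd p_k$ to every server. Define
\begin{equation}\label{eq:Y}
Y_s=V_s+\sum_{(j,k):\,a_{j,k}=s}\widehat W_{\sd q_k,j},\qquad s\in[S].
\end{equation}
Server $h$ sends $X_h=(\sd q_{[K]},Y_1(\alpha_h),\ldots,Y_S(\alpha_h))$, which it can compute because evaluation is linear.

\subsection{Verification of the Constraints}

\paragraph*{Robust Recovery and Decoding}
A polynomial of degree less than $L+I=J-2A$ is determined by $J$ reported values of which at most $A$ are wrong, since any two candidates agree at $J-2A$ points. Hence any $J$ servers yield every $\widehat W_{n,j}$, and reduction modulo $x^L$ gives the files. This proves \eqref{c:rec}.

In the same way, any $J$ signals yield every $Y_s$. They yield $\sd q_{[K]}$ by majority, as $J>2A$. If $a_{j,k}=*$, user $k$ computes $W_{\sd d_k,j}$ from its cache. If $a_{j,k}=s$, then
\[
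Y_s\equiv W_{\sd d_k,j}+(V_s+W_{\sd p_k,j})+\sum_{\substack{(j',k')\neq(j,k)\\ a_{j',k'}=s}}W_{\sd q_{k'},j'}\pmod{x^L}.
\]
The user has cached the bracket modulo $x^L$. It can compute each term of the sum, because $a_{j',k}=*$ by Definition~\ref{def:pda}. It therefore obtains $W_{\sd d_k,j}$, which proves \eqref{c:dec}.

\paragraph*{Server and Signal Security}
Fix a set $\cI$ of $I$ servers and let
\[
\Gamma=\Big(\sd q_{[K]},\ \big(\widehat W_{n,j}(\alpha_h)\big)_{n\in[N],\,j\in[F],\,h\in\cI},\ Y_{[S]}\Big).
\]
Its three components are masked in turn by the independent uniform variables $\sd p_k$, $\alpha_h^L\Delta_{n,j}(\alpha_h)$ and $V_s$. For the middle component, we use that $\alpha_h\neq0$ and that a uniform polynomial of degree less than $I$ has independent uniform values at $I$ points. Thus $\Gamma$ is uniform for every value of $(W,\sd d_{[K]})$, and so it is independent of $W$.

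The tuple $\Gamma$ determines $Q$ and $X_{[H]}$. It also determines $Z_\cI$, since \eqref{eq:Y} gives $V_s(\alpha_h)$ for $h\in\cI$. This proves \eqref{c:server}. Now choose $\cI\supseteq\cA$, as we may since $A\leq I$. Then $\Gamma$ determines $(Z_\cA,Q_{[K],\cA})$, and by interpolation it is a function of $(Z_{[H]},Q)$. So \eqref{eq:adv} gives $\MI(W;\widetilde X_\cA\mid\Gamma)=0$. Hence $(\Gamma,\widetilde X_\cA)$ is independent of $W$, which proves \eqref{c:signal}.

\paragraph*{Demand Privacy}
The queries $\sd q_{[K]\setminus\cS}$ are uniform given $(\sd d_{[K]},\sd p_\cS,W,U)$. Therefore $\sd d_{[K]\setminus\cS}$ is independent of $(\sd q_{[K]\setminus\cS},\sd d_\cS,\sd p_\cS,W,U)$. This tuple determines all the other variables in \eqref{c:priv}, so \eqref{c:priv} holds.

\subsection{Performance}

A user caches $L(ZN+F-Z)$ packets. A server stores $NF+S$ packets and sends $S$. A file has $LF$ packets, and the lengths of $\sd p_k$ and $\sd q_{[K]}$ do not depend on $b$. Letting $b\to\infty$ proves Theorem~\ref{thm:pda}.\hfill$\square$

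\section{Lower Bounds on Storage Size and Communication Load}\label{sec:low}

We prove Theorem~\ref{thm:low}. Consider any scheme with sizes $(M,T,R)$. Take $\cJ=[J]$, and let the last $A$ of these servers be adversarial and report constants. By \eqref{c:rec} and \eqref{c:dec}, the servers in $[J-A]$ suffice for recovery and for decoding. Put
\[
\cG=[I+1:J-A],\qquad \Theta=(Z_{[I]},P_{[K]}).
\]
Then $|\cG|=L+A$. Also $\Theta$ is independent of $W$, by \eqref{c:server} and because $P_{[K]}$ is independent of $(W,U)$. Since $(Z_\cG,\Theta)$ determines $W$,
\[
NB=\En(W\mid\Theta)\leq\En(Z_\cG)\leq(L+A)TB.
\]

For the load, let $e_n=\En(W_n\mid W_{[n-1]},C_{[u]},\Theta)$. By the chain rule,
\[
\sum_{n=1}^Ne_n=\En(W\mid C_{[u]},\Theta)\geq\En(W\mid\Theta)-\En(C_{[u]})\geq(N-uM)B.
\]
Let $\cD$ index the $u$ largest of the $e_n$. Fix the demands so that users $1,\ldots,u$ ask for the $u$ files in $\cD$. This does not change the distribution of $(W,U,P_{[K]})$. Now $\Theta$ determines $X_{[I]}$, so $(X_\cG,C_{[u]},\Theta)$ determines $W_\cD$. Therefore
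\[
(L+A)RB\geq\En(X_\cG)\geq\En(W_\cD\mid C_{[u]},\Theta)\geq\sum_{n\in\cD}e_n\geq\frac uN(N-uM)B.
\]
The third inequality holds because the chain rule for $W_\cD$ conditions $W_n$ on only some of the files $W_{[n-1]}$. Both bounds pass to achievable triples as $\epsilon\to0$ in Definition~\ref{def:ach}.\hfill$\square$

\section{Optimality of the MAN-PDA Based Scheme}\label{sec:gap}

We prove Theorem~\ref{thm:main}. Write $M=1+\tau(N-1)/K$, where $\tau=t+\theta$ with $t\in[0:K-1]$ and $\theta\in[0,1]$. Put $r=r(M)=(1-\theta)r_t+\theta r_{t+1}$.

\subsection{Achievability}

The MAN-PDA $\sd A_i$ \cite{MAN,PDA}, for $i\in[0:K]$, has one row for each $i$-subset $\cT$ of $[K]$. Its entry at $(\cT,k)$ is a star if $k\in\cT$, and otherwise a symbol labelled by $\cT\cup\{k\}$. If distinct positions $(\cT,k)$ and $(\cT',k')$ carry the same symbol, then $k\neq k'$, so $k\in\cT'$ and $k'\in\cT$. Thus $\sd A_i$ is a PDA, with $F=\binom Ki$, $Z/F=i/K$ and $S/F=r_i$. Theorem~\ref{thm:pda} gives the corner points and their subpacketization.

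Memory sharing \cite{MAN} needs no separate security check. For rational $\theta$, stack copies of $\sd A_t$ and $\sd A_{t+1}$ with disjoint symbol sets, so that a fraction $\theta$ of the rows comes from copies of $\sd A_{t+1}$. The result is a PDA with $Z/F=\tau/K$ and $S/F=r$, so Theorem~\ref{thm:pda} gives $(M,T(M),R(M))$. The rest of the region follows because, by Definition~\ref{def:ach}, achievability is preserved under limits and under increasing $T$ and $R$.

\subsection{The Two Gaps}

Since $t+1\geq\max\{1,\tau\}$,
\begin{equation}\label{eq:r}
r=(1-\theta)\frac{K-t}{t+1}+\theta\,\frac{K-t-1}{t+2}\leq\frac{K-\tau}{t+1}\leq\frac{K-\tau}{\max\{1,\tau\}}.
\end{equation}
In terms of $M$, this says
\begin{equation}\label{eq:two}
r\leq K\,\frac{N-M}{N-1}\qquad\text{and}\qquad r(M-1)\leq N-M.
\end{equation}
The first inequality if $K\leq N$, or the second if $M\geq2$, gives
\begin{equation}\label{eq:hyp}
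r\leq N\,\frac{N-M}{N-1}\leq\min\{N,\,2(N-M)\}.
\end{equation}

\paragraph*{Storage Size}
By \eqref{eq:hyp} and Theorem~\ref{thm:low}, $T(M)\leq2N/L\leq2(1+A/L)\,T^*(M)$.

\paragraph*{Communication Load}
We may assume $r>0$. By \eqref{eq:two} and \eqref{eq:hyp}, $rM=r(M-1)+r\leq3(N-M)$, that is, $M/N\leq3/(r+3)$. They also give $r\leq\min\{N,K\}$, so Theorem~\ref{thm:low} applies with $u=\lceil r/6\rceil$. As $r\leq6u\leq r+6$,
\begin{equation}\label{eq:gap}
(L+A)R^*(M)\geq u\Big(1-\frac{3u}{r+3}\Big)=\frac{r(r+6)+(6u-r)(r+6-6u)}{12(r+3)}\geq\frac r{12}.
\end{equation}
Hence $R(M)=r/L\leq12(1+A/L)\,R^*(M)$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}
Conditions \eqref{c:rec} and \eqref{c:dec} allow the decoder to depend on $\cA$. Suppose that one decoder must work against all adversaries, as it does in Section~\ref{sec:scheme}. Then the usual Singleton argument (see, e.g., \cite{BU}) applies. Two runs that agree at the servers in $[J-2A]$ can be made to agree on all of $[J]$, by corrupting $A$ of the remaining servers in one run and the other $A$ in the second. So $Z_{[J-2A]}$ determines $W$, and $(X_{[J-2A]},\sd d_k,C_k)$ determines $W_{\sd d_k}$. Section~\ref{sec:low} then works with $\cG=[I+1:J-2A]$, which has size $L$. Under this stronger requirement, and still for $K\leq N$ or $M\geq2$, the gaps are at most $2$ and $12$.
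\end{remark}

\section{Conclusion}\label{sec:end}

The order optimality of the MAN-PDA based RSP-LFR-BA scheme follows from one delivery to one group of users, whose size is read off from the achieved load. For $K\leq N$ or $M\geq2$, this gives factors $2(1+A/L)$ for the storage size and $12(1+A/L)$ for the communication load. As in \cite{YZT}, no gap is claimed when $K>N$ and $1\leq M<2$.

\end{document}
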